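\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\bs}{\boldsymbol}
\newcommand{\balpha}{\bs\alpha}
\newcommand{\bbeta}{\bs\beta}
\newcommand{\bom}{\bs\omega}
\newcommand{\bth}{\bs\vartheta}
\newcommand{\bphi}{\bs\varphi}
\newcommand{\bnu}{\bs\nu}
\newcommand{\bGamma}{\bs\Gamma}
\newcommand{\bPi}{\bs\Pi}
\newcommand{\bq}{\bs q}
\newcommand{\bv}{\bs v}
\newcommand{\bc}{\bs c}
\newcommand{\bx}{\bs x}
\newcommand{\bX}{\bs X}
\newcommand{\bJ}{\bs J}
\newcommand{\bU}{\bs U}
\newcommand{\bV}{\bs V}
\newcommand{\bM}{\bs M}
\newcommand{\bT}{\bs T}
\newcommand{\0}{\mathbf 0}
\newcommand{\1}{\mathbf 1}
\newcommand{\E}{\mathbb E}
\newcommand{\PN}{\mathbb P_N}
\newcommand{\lp}{\bar\ell_{\mathrm p}}

\begin{document}

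\title{A short proof of weak convergence for the full-likelihood distribution
estimator under nonignorable nonresponse with callback data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
This paper gives a short proof of the theorem of Wang, Wang, Yu and Li on the
Gaussian limit of the semiparametric full-likelihood estimator of a distribution
function from callback data. The hypotheses and the covariance formula are
theirs. The proof starts from an exact identity that writes the log-likelihood as
a sample mean, involving one auxiliary scalar, minus a nonnegative remainder. The
identity replaces the Lagrange multiplier analysis and leads to existence and
consistency of the global maximizer. The associated score has two uncorrelated
parts, so the covariance follows without computing any second derivative of the
response model. One of the two terms in the original correction matrix turns out
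to contribute nothing. The limit laws for quantiles, smooth functions of means and
the Gini index follow, the last without the theory of U- or V-statistics.

\medskip\noindent
\textbf{Keywords:} Callback data; Empirical likelihood; Inequality measures;
Nonignorable nonresponse; Weak convergence
\end{abstract}

\section{Introduction}

Quantiles, the Theil index and the Gini index are all functionals of the
distribution function $F$ of a continuous outcome $Y>0$, such as income.
Large-sample inference for them therefore begins with a limit theorem for an
estimator of $F$. When the chance of answering a survey depends on $Y$, the
respondents' empirical distribution is inconsistent. The record of repeated
contact attempts makes a correction possible.

Suppose that each household is approached at most $m\ge2$ times. Write $D=j$ if it
answers at attempt $j$, and $D=m+1$ if all attempts fail. The outcome is seen only
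when $R=I(D\le m)$ equals one. The model of \citet{Alho} places no restriction on
$F$ and assumes that
\begin{equation}\label{model}
\pi_j(y;\bom):=\Pr(D=j\mid Y=y,D\ge j)
=\frac{\exp\{\alpha_j+\bbeta^\top\bq(y)\}}{1+\exp\{\alpha_j+\bbeta^\top\bq(y)\}},
\quad j=1,\ldots,m,
\end{equation}
where $\bq$ is a known function with values in $\mathbb R^d$ and
$\bom=(\balpha^\top,\bbeta^\top)^\top\in\mathbb R^{m+d}$.

\citet{Alho} estimated $\bom$ from the conditional likelihood of $D$ among
respondents. \citet{QF} introduced the semiparametric full likelihood, and
\citet{Miao} proved identification in a much larger model. \citet[Theorem~1]{W}
showed that the full-likelihood estimator $\hat F$ has a Gaussian process limit
with an explicit covariance, and built inference for inequality measures on this
result. \citet{W2} extended the approach to a two-sample test.

The only earlier proof of this limit theorem that we know of is that of \citet{W}.
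It profiles out $F$ with a Lagrange multiplier $\lambda$ and expands the resulting
criterion jointly in $\bom$, $\lambda$ and the response rate $\eta$. The
covariance is then expressed through a matrix
$\bGamma=\bV^{-1}+\bV^{-1}\bM\bV^{-1}$. We describe this route from their main
text and appendix; we have not seen their supplement.

In this paper, we prove the same theorem under the same conditions by a more
direct argument. It has four features.
\begin{itemize}
\item[(a)] One algebraic identity solves the constrained maximization, and a
single scalar $\kappa$ takes the place of $(\eta,\lambda)$.
\item[(b)] The same identity, together with Fatou's lemma, gives existence and
consistency of the maximizer over all $\bom\in\mathbb R^{m+d}$. Neither a compact
parameter space nor a consistent root is assumed.
\item[(c)] The score consists of Alho's conditional score and an inverse
probability residual, which are uncorrelated. This reduces the covariance
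calculation to one matrix identity. A change of variables recovers $\bGamma$ and
shows that $\bM$ can be dropped.
\item[(d)] One linear expansion serves for $\hat F$ and for all three classes of
inequality measures.
\end{itemize}

Several ingredients come from earlier work. Full-likelihood weights determined by
one scalar appear in \citet{LF}, and the underlying likelihood in \citet{QLS}.
\citet{Tan} represents a profile empirical likelihood as a minimum over an
auxiliary parameter in exponential tilt mixture models. Our consistency proof uses
the compactification method of \citet{Wald} and \citet{KW}. Its last step adapts
the identification argument of \citet[Proposition~1 and Theorem~1]{Miao}.

Section~\ref{main} defines the estimator and states the results, and
Section~\ref{remarks} discusses their scope. The Appendix records $\bGamma$ and
the regularity conditions. Complete proofs are in the Supplementary Material that
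follows it.

\section{Semiparametric estimation and its limit theory}\label{main}

\subsection{The full-likelihood estimator}

Let $(Y_i,D_i)$, $i=1,\ldots,N$, be independent copies of $(Y,D)$, with the $n$
respondents listed first. Write $\PN$ for the average over all $N$ pairs. Put
\[
\rho_j=\pi_j\prod_{l<j}(1-\pi_l),\qquad
\rho=\sum_{j=1}^m\rho_j=1-\prod_{j=1}^m(1-\pi_j).
\]
For $\bphi=(\bom,\eta,p_1,\ldots,p_n)$, the full log-likelihood is
\[
\ell(\bphi)=\sum_{i=1}^n\log\rho_{D_i}(Y_i;\bom)+\sum_{i=1}^n\log p_i
+(N-n)\log(1-\eta).
\]
It is maximized over the set $\mathcal C$ on which $p_i>0$, $\sum_ip_i=1$ and
$\eta=\sum_ip_i\rho(Y_i;\bom)$. For any measurable choice $\hat\bphi$ of a global
maximizer, set
\[
\hat F(y)=\sum_{i=1}^n\hat p_iI(Y_i\le y).
\]
A star marks a true value, so that $\rho^*(y)=\rho(y;\bom^*)$ and $\eta^*=\E R$.
We take $0<n<N$, which under Condition C2 holds almost surely for all large $N$.

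\subsection{An exact identity for the likelihood}

For $\kappa>0$ and $\bth=(\bom^\top,\kappa)^\top$, define
\begin{equation}\label{wk}
w(y;\bth)=\frac1{1-\kappa\{1-\rho(y;\bom)\}},\qquad
k(\bth)=R\log\{\rho_D(Y;\bom)\,w(Y;\bth)\}-(1-R)\log\kappa .
\end{equation}
A term with the factor $R$ is read as zero when $R=0$. At $\kappa=1$ we have
$w=1/\rho$, and $k(\bom,1)=R\log(\rho_D/\rho)$ is Alho's conditional
log-likelihood.

Call $\kappa$ \emph{admissible} for $\bom$ if $w_i=w(Y_i;\bth)\in(0,\infty)$ for
all $i\le n$. Every $\kappa\in(0,1]$ is admissible. Let $\Delta(x)=x-1-\log x$,
which is positive except at $x=1$, and normalize the log-likelihood as
\[
\bar\ell(\bphi)=N^{-1}\{\ell(\bphi)+n\log N-(N-n)\log(1-n/N)\}.
\]
Dots on $k$ and $w$ denote derivatives in $\bth$.

\begin{lemma}\label{L1}
For every $\bphi\in\mathcal C$ and every admissible $\kappa$,
\begin{equation}\label{id}
\bar\ell(\bphi)=\PN k(\bom,\kappa)
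-\frac1N\sum_{i=1}^n\Delta\Big(\frac{Np_i}{w_i}\Big)
-\Big(1-\frac nN\Big)\Delta\Big(\frac{\kappa(1-\eta)}{1-n/N}\Big).
\end{equation}
For each $\bom$, exactly one admissible $\kappa=\kappa_N(\bom)$ solves
$\PN(Rw)=1$. With $\bom$ fixed, $\bar\ell$ has a unique maximizer, which
satisfies
\begin{equation}\label{opt}
p_i=w_i/N,\qquad \kappa(1-\eta)=1-n/N\qquad\text{at }\kappa=\kappa_N(\bom).
\end{equation}
The maximum $\lp(\bom)=\PN k(\bom,\kappa_N(\bom))$ is smooth in $\bom$. If
$\hat\bom$ maximizes $\lp$, then
$\hat\bth=(\hat\bom^\top,\kappa_N(\hat\bom))^\top$ solves
$\PN\dot k(\hat\bth)=\0$.
\end{lemma}

\subsection{Asymptotic properties}

We first locate the global maximizer. Let $\bth^*=(\bom^{*\top},1)^\top$.

\begin{lemma}\label{L2}
Assume model \eqref{model} and Conditions C1--C5 of the Appendix. With probability
one, a global maximizer exists for all large $N$, and $\hat\bth\to\bth^*$ for
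every choice of maximizers.
\end{lemma}

To describe the limit, we use the notation of \citet{W}:
$\bs\pi^*=(\pi_1^*,\ldots,\pi_m^*)^\top$,
$\bs A(y)=(\mathbf I_m,\ \1_m\bq(y)^\top)^\top$ and
\[
\bv(y)=\rho^*(y)^{-1}\big(\{\rho^*(y)-1\}\bs\pi^*(y)^\top\bs A(y)^\top,\ 1,\
(\eta^*)^2\big)^\top .
\]
Let $\mathcal H$ be the space of functions $\xi$ with $\E\xi(Y)=0$ and
$\E\xi^2(Y)<\infty$. Omitting the argument $Y$, define for
$\xi_1,\xi_2\in\mathcal H$
\begin{equation}\label{sigma}
\sigma(\xi_1,\xi_2)=\E(\xi_1\xi_2/\rho^*)+\E(\xi_1\bv)^\top\bGamma\,\E(\xi_2\bv),
\end{equation}
with $\bGamma$ as in \eqref{Gamma}. The proof works instead with
\[
\bU=\dot k(\bth^*),\qquad \bJ=-\E\ddot k(\bth^*),\qquad
\bc_\xi=\E\{R\,\xi(Y)\,\dot w(Y;\bth^*)\}.
\]
The next lemma connects the two sets of quantities.

\begin{lemma}\label{L3}
Under the conditions of Lemma~\ref{L2}, $\E\bU=\0$ and $\bJ$ is nonsingular. For
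$\xi\in\mathcal H$, the variables
$\Psi_\xi=R\xi/\rho^*+\bc_\xi^\top\bJ^{-1}\bU$ have mean zero and satisfy
\begin{equation}\label{cov}
\E(\Psi_{\xi_1}\Psi_{\xi_2})
=\E(\xi_1\xi_2/\rho^*)+\bc_{\xi_1}^\top\bJ^{-1}\bc_{\xi_2}
=\sigma(\xi_1,\xi_2).
\end{equation}
Moreover, \eqref{sigma} is unchanged if $\bGamma$ is replaced by $\bV^{-1}$.
\end{lemma}

\subsubsection{Asymptotic properties of $\hat F$}

The first assertion below is Theorem~1 of \citet{W}. Write
$\xi_y(Y)=I(Y\le y)-F(y)$.

\begin{theorem}\label{T1}
Assume model \eqref{model} and Conditions C1--C5. Then $N^{1/2}(\hat F-F)$
converges weakly in $\ell^\infty(0,\infty)$ to a tight, centered Gaussian process.
The limit has continuous paths and covariance
\[
\Sigma(y_1,y_2)=\E\Big\{\frac{\xi_{y_1}(Y)\xi_{y_2}(Y)}{\rho^*(Y)}\Big\}
+\E\{\xi_{y_1}(Y)\bv(Y)\}^\top\bGamma\,\E\{\xi_{y_2}(Y)\bv(Y)\}.
\]
In addition, for each $\xi\in\mathcal H$, and uniformly over $\{\xi_y:y>0\}$,
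\begin{equation}\label{lin}
\int\xi\,d\hat F=\PN\Psi_\xi+o_p(N^{-1/2}).
\end{equation}
\end{theorem}

\subsubsection{Asymptotic properties of the inequality measures}

Theorems 2--4 of \citet{W} now follow from \eqref{lin} by suitable choices of
$\xi$.

\begin{corollary}\label{C1}
Under the conditions of Theorem~\ref{T1},
$\theta(\hat F)-\theta(F)=\PN\Psi_\xi+o_p(N^{-1/2})$ in each of the following
cases.
\begin{itemize}
\item[(i)] $\theta(F)=y_\tau=F^{-1}(\tau)$ with $0<\tau<1$, where $F$ has a
derivative $f(y_\tau)>0$ at $y_\tau$. Here $\xi=-\xi_{y_\tau}/f(y_\tau)$.
\item[(ii)] $\theta(F)=h(\bs\gamma)$ with $\bs\gamma=\int\bs u\,dF$, where
$\E(\|\bs u\|^2/\rho^*)<\infty$ and $h$ is differentiable at $\bs\gamma$. Here
$\xi=\nabla h(\bs\gamma)^\top(\bs u-\bs\gamma)$.
\item[(iii)] $\theta(F)=\psi/\mu-1$ is the Gini index, with $\mu=\int y\,dF(y)$ and
$\psi=\int2yF(y)\,dF(y)$, where $\E(Y^2/\rho^*)<\infty$. Here
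\[
\xi(y)=\frac2\mu\Big\{yF(y)+\int_y^\infty t\,dF(t)-\psi\Big\}
-\frac{\psi}{\mu^2}(y-\mu).
\]
\end{itemize}
Any finite collection of these estimators is therefore jointly asymptotically
normal, with limiting covariances given by \eqref{sigma}.
\end{corollary}

\section{Concluding remarks}\label{remarks}

The full likelihood amounts to Alho's conditional likelihood extended by one
parameter, whose score equation says that the weights sum to one. The remaining
coordinate in the Lagrange formulation enters only through a separate Bernoulli
likelihood; see \eqref{split}. This explains why it can be removed and why $\bM$
has no effect on the covariance.

The scope of the original hypotheses deserves a comment. As shown in
Section~\ref{prelim}, Condition C5 forces $\rho^*$ to be bounded away from zero.
It therefore excludes $\bq(y)=\log y$ with $\beta^*<0$ and $Y$ unbounded above,
which is the simulation design of \citet{W}. Lemma~\ref{L1} remains valid there,
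but neither their theorem nor the present proof covers that design. An extension
to response probabilities that approach zero would be useful.

\appendix
\section{The matrix $\bGamma$ and the regularity conditions}

The definitions and conditions in this appendix are those of \citet{W}. Let
$\bnu=(\bom^\top,\eta,\lambda)^\top$ and
$\bnu^*=(\bom^{*\top},\eta^*,1/\eta^*)^\top$. One observation contributes
\[
H(\bnu)=R\log\rho_D(Y;\bom)-R\log[1+\lambda\{\rho(Y;\bom)-\eta\}]
+(1-R)\log(1-\eta)
\]
to their criterion. With
$\bV=-\E\{\partial^2H(\bnu^*)/\partial\bnu\,\partial\bnu^\top\}$, set
\begin{equation}\label{Gamma}
\bGamma=\bV^{-1}+\bV^{-1}\bM\bV^{-1},\qquad
\bM=\begin{pmatrix}\0&\0&\0\\ \0^\top&2/(1-\eta^*)&-\eta^*\\
\0^\top&-\eta^*&0\end{pmatrix}.
\end{equation}
\begin{itemize}
\item[C1.] The coordinates of $\bq(Y)$ are stochastically linearly independent.
\item[C2.] $0<\eta^*<1$.
\item[C3.] $\E\exp\{\alpha_j+\bbeta^\top\bq(Y)\}<\infty$ for all $j\le m$ and all
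$\bom$ near $\bom^*$.
\item[C4.] $\bV$ is finite and nonsingular.
\item[C5.] For some $\epsilon>0$ and some integrable $L(Y,D)$, every third-order
partial derivative of $H$ is at most $L(Y,D)$ in absolute value throughout the
ball $\|\bnu-\bnu^*\|\le\epsilon$.
\end{itemize}

\renewcommand{\thesection}{S}
\section{Supplementary Material: proofs}

\subsection{Consequences of the conditions}\label{prelim}

Let $\bX=\bq(Y)$, and let $\mathcal S$ be the closed support of its law. First,
\begin{equation}\label{nondeg}
\Pr(t_0+\bs t^\top\bX\ne0)>0\quad\text{for every }(t_0,\bs t)\ne\0 .
\end{equation}
This is how we read C1. It also follows from C4, since otherwise $H$ would be
constant in the direction $(t_0\1_m^\top,\bs t^\top,0,0)^\top$ and $\bV$ would be
singular.

Second, with $\epsilon_0=\epsilon/2$, there is a constant $C$ such that
\begin{equation}\label{pos}
\bbeta^{*\top}\bx\ge\epsilon_0\|\bx\|-C\quad\text{for all }\bx\in\mathcal S .
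\end{equation}
To see this, fix $y$ with $L(y,1)<\infty$, as holds for $F$-almost every $y$, and
put $\bx=\bq(y)$. The function $Z=1+\lambda\{\rho(y;\bom)-\eta\}$ is positive at
$\bnu^*$. It stays positive on the ball in C5, because $\rho\ne\eta$ at any zero
of $Z$, so that $\partial^3H/\partial\lambda^3=-2(\rho-\eta)^3/Z^3$ would be
unbounded on approaching it. Take $\balpha=\balpha^*$, $\eta=\eta^*$,
$\lambda=1/\eta^*+\epsilon_0$ and $\bbeta=\bbeta^*-\epsilon_0\bx/\|\bx\|$, with
$\bbeta=\bbeta^*$ if $\bx=\0$. Then $Z>0$ gives
\[
0<\eta^*-1/\lambda<\rho\le\sum_j\pi_j
\le\exp(\bbeta^{*\top}\bx-\epsilon_0\|\bx\|)\sum_je^{\alpha_j^*}.
\]
This proves \eqref{pos} almost everywhere, and hence on $\mathcal S$ by
continuity.

By \eqref{pos} and C3, $\E e^{\epsilon_0\|\bX\|}<\infty$, so $\bX$ has all moments.
By \eqref{pos} again, $\rho\ge\pi_1$ is bounded away from zero, uniformly over
$\mathcal S$ and over $\bth$ in a small ball about $\bth^*$. The logistic function
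and its logarithm have bounded derivatives of every positive order. Hence, on a
sufficiently small ball,
\begin{equation}\label{dom}
\begin{gathered}
w\text{ is bounded, and the derivatives of $w$ and $k$ of order $s=1,2,3$}\\
\text{are bounded by a constant times }(1+\|\bX\|)^s.
\end{gathered}
\end{equation}

\subsection{Proof of Lemma~\ref{L1}}

Put $x_i=Np_i/w_i$ and $x_0=\kappa(1-\eta)/(1-n/N)$. The constraints give
$\sum_{i=1}^nx_i=N-N\kappa(1-\eta)$, that is, $\sum_{i=1}^nx_i+(N-n)x_0=N$. The
linear parts of the $\Delta$ terms therefore cancel. The right side of \eqref{id}
becomes
\[
\PN k+N^{-1}\Big\{\sum_{i=1}^n\log x_i+(N-n)\log x_0\Big\},
\]
which equals $\bar\ell(\bphi)$ by \eqref{wk}.

On the admissible interval, $\PN(Rw)$ has a positive derivative in $\kappa$ and
increases from $n/N<1$ to infinity. So $\kappa_N(\bom)$ exists and is unique, and
it is smooth by the implicit function theorem. For this $\kappa$, the weights
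$p_i=w_i/N$ sum to one. Since $\kappa(1-\rho)w=w-1$, they also give
$\kappa(1-\eta)=1-n/N$. Thus all the $\Delta$ terms vanish for these weights and
for no others, which proves \eqref{opt} and the formula for $\lp$.

The relation $\kappa(1-\rho)w=w-1$ also yields
\begin{equation}\label{dk}
\partial k/\partial\kappa=(Rw-1)/\kappa .
\end{equation}
Hence $\PN\partial k/\partial\kappa=0$ at $\kappa_N(\bom)$. By the chain rule the
gradient of $\lp$ is $\PN\partial k/\partial\bom$, and it vanishes at $\hat\bom$.
\qed

\subsection{Proof of Lemma~\ref{L2}}

Regard $\pi_j$, $\rho_j$ and $w$ as functions of $\bx=\bq(y)$, and let
$k_0=\E k(\bth^*)\in[-\log m,0]$. Almost every sample sequence has the following
properties: all $\bq(Y_i)$ lie in $\mathcal S$, the empirical law of $(\bX,D)$
converges weakly to the true law, $\PN(R/\rho^*)\to1$, and
$\PN k(\bth^*)\to k_0$. Fix such a sequence.

Weakly convergent laws on a Euclidean space are the laws of almost surely
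convergent random vectors \citep[Theorem~2.19]{vdV}. We may therefore view $\PN$
as expectation over a random vector that converges almost surely to $(\bX,D)$.
Fatou's lemma and bounded convergence are applied to $\PN$ in this sense.

Let $\bom_N$ be any sequence with $\lp(\bom_N)\ge\lp(\bom^*)$, and write
$\kappa_N=\kappa_N(\bom_N)$. It suffices to prove that
$(\bom_N,\kappa_N)\to(\bom^*,1)$. Indeed, the closed set
$\{\bom:\lp(\bom)\ge\lp(\bom^*)\}$ is then bounded for large $N$, so maximizers
exist, and the convergence applies to them.

\medskip\noindent\emph{Step 1: a lower bound.}
Apply \eqref{id} with $\bom=\bom^*$, $\kappa=1$ and $p_i\propto1/\rho^*(Y_i)$. Then
$Np_i/w_i=1/\PN(R/\rho^*)\to1$ and $\eta=(n/N)/\PN(R/\rho^*)\to\eta^*$. The
$\Delta$ terms tend to zero, and so
\begin{equation}\label{low}
\liminf\lp(\bom_N)\ge\liminf\lp(\bom^*)\ge k_0 .
\end{equation}

\noindent\emph{Step 2: $(\alpha_{1N},\bbeta_N)$ is bounded.}
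At $\kappa=1/2$ we have $w\le2$, so \eqref{id} gives
\[
\lp(\bom_N)\le\PN\{R\log\rho_D(\cdot\,;\bom_N)\}+\log2 .
\]
Suppose that $(\alpha_{1N},\bbeta_N)$ tends to infinity along a subsequence, with
limiting direction $(t_0,\bs t)$. Then $\rho_1=\pi_1\to0$ where
$t_0+\bs t^\top\bX<0$, and $\rho_2\le1-\pi_1\to0$ where $t_0+\bs t^\top\bX>0$.
Given $\bX$, both $D=1$ and $D=2$ have positive probability. By \eqref{nondeg},
the nonpositive integrand thus tends to $-\infty$ with positive probability.
Fatou's lemma then contradicts \eqref{low}.

\medskip\noindent\emph{Step 3: every limit has the true conditional law.}
Any subsequence has a further subsequence along which $\bom_N\to\bom$, with
$(\alpha_1,\bbeta)$ finite and $\alpha_2,\ldots,\alpha_m\in[-\infty,\infty]$. Work
along it. The functions $\pi_j$ and $\rho_j$ extend continuously to such $\bom$,
and $\rho\ge\pi_1>0$. Apply \eqref{id} with $\kappa=1$ to the maximizing weights
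\eqref{opt}. This gives
\[
0\le(1-n/N)\,\Delta(1/\kappa_N)\le\PN k(\bom_N,1)-\lp(\bom_N).
\]
Since $k(\cdot,1)\le0$, Fatou's lemma and \eqref{low} bound the upper limit of the
right side by
\[
\E k(\bom,1)-k_0=-\E\{\rho^*(\bX)K(\bX)\}\le0,
\]
where $K$ is the Kullback--Leibler divergence between the probability vectors
$(\rho_j^*/\rho^*)_{j\le m}$ and $(\rho_j/\rho)_{j\le m}$. Therefore
$\kappa_N\to1$ and $K=0$ almost surely. The latter says that $\rho_j=r\rho_j^*$ for
all $j\le m$, where $r=\rho/\rho^*>0$.

\medskip\noindent\emph{Step 4: $r=1$.}
By Step 3, $\rho_2>0$, and the ratio
\[
\rho_1/\rho_2=e^{\alpha_1+\bbeta^\top\bX}+e^{\alpha_1-\alpha_2}
\]
is the same at $\bom$ as at $\bom^*$. So
$e^{\alpha_1+\bbeta^\top\bX}-e^{\alpha_1^*+\bbeta^{*\top}\bX}$ is almost surely
constant. As $r=\pi_1/\pi_1^*$, either $r<1$ almost surely or $r\ge1$ almost
surely. Fatou's lemma applied to
\begin{equation}\label{norm}
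\PN\{Rw(\cdot\,;\bom_N,\kappa_N)\}=1
\end{equation}
gives $\E(1/r)=\E(R/\rho)\le1$, so $r\ge1$. Thus
$\alpha_1+\bbeta^\top\bx\ge\alpha_1^*+\bbeta^{*\top}\bx$ on $\mathcal S$.

By \eqref{pos}, $\alpha_{1N}+\bbeta_N^\top\bx$ is now bounded below on
$\mathcal S$, uniformly in $N$, once $\|\bbeta_N-\bbeta\|\le\epsilon_0$. Since
$\kappa_N\to1$, the integrands in \eqref{norm} are eventually uniformly bounded.
Bounded convergence gives $\E(1/r)=1$, and so $r=1$ almost surely. Then
$\pi_j=\rho_j/(1-\sum_{l<j}\rho_l)=\pi_j^*$ for every $j$, and \eqref{nondeg} gives
$\bom=\bom^*$. \qed

\subsection{Proof of Lemma~\ref{L3}}

All the expectations below are finite by \eqref{dom}.

\medskip\noindent\emph{The score.}
By \eqref{dk}, $\bU=(\bs S^\top,R/\rho^*-1)^\top$, where $\bs S$ is the score of the
conditional log-likelihood $k(\bom,1)$ at $\bom^*$. Differentiating
$\sum_j\rho_j/\rho=1$ once gives $\E(\bs S\mid Y,R)=\0$, so $\E\bU=\0$.
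Differentiating it twice shows that the $\bom$-block of $\bJ$ is
$\bs B=\E(\bs S\bs S^\top)$. From $1-\rho=\prod_j(1-\pi_j)$ we get
$\partial\rho/\partial\bom=(1-\rho)\bs A\bs\pi$, and hence
\begin{equation}\label{wdot}
\E\{R\dot w(Y;\bth^*)\mid Y\}
=\frac{1-\rho^*}{\rho^*}\begin{pmatrix}-\bs A\bs\pi^*\\1\end{pmatrix}.
\end{equation}
By \eqref{dk}, the last column of $\bJ$ is $-\E\{R\dot w(Y;\bth^*)\}$. Write it as
$(\bs b^\top,-a)^\top$, so that $a=\E(1/\rho^*)-1=\operatorname{Var}(R/\rho^*)$.
With $\bPi=\operatorname{diag}(0,\ldots,0,1)$, we obtain
\begin{equation}\label{mom}
\bJ=\begin{pmatrix}\bs B&\bs b\\ \bs b^\top&-a\end{pmatrix},\qquad
\E(\bU\bU^\top)=\begin{pmatrix}\bs B&\0\\ \0^\top&a\end{pmatrix}
=\bJ-\bPi\bJ-\bJ\bPi .
\end{equation}
Since $\E(\bs S\mid Y,R)=\0$, \eqref{wdot} also gives
$\E(\bU R\xi/\rho^*)=\bPi\bc_\xi$.

\medskip\noindent\emph{A change of variables.}
Set $\zeta=1/\{1+\lambda(1-\eta)\}$ and $\kappa=\lambda\zeta$. Then
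$1+\lambda(\rho-\eta)=1/(\zeta w)$ and $1-\eta=(1-\zeta)/\kappa$, so
\begin{equation}\label{split}
H(\bnu)=k(\bom,\kappa)+R\log\zeta+(1-R)\log(1-\zeta).
\end{equation}
The map $\bnu\mapsto(\bom,\kappa,\zeta)$ sends $\bnu^*$ to $(\bom^*,1,\eta^*)$,
where the gradient of the right side of \eqref{split} has mean zero. The chain rule
therefore gives
\begin{equation}\label{V}
\bV=\bT^\top\begin{pmatrix}\bJ&\0\\ \0^\top&\{\eta^*(1-\eta^*)\}^{-1}\end{pmatrix}\bT,
\qquad
\bT=\begin{pmatrix}\mathbf I_{m+d}&\0&\0\\ \0^\top&1&(\eta^*)^2\\
\0^\top&\eta^*&-(\eta^*)^2(1-\eta^*)\end{pmatrix},
\end{equation}
where $\bT$ is the Jacobian of the map at $\bnu^*$. By C4, both $\bT$ and $\bJ$ are
nonsingular.

\medskip\noindent\emph{The covariance.}
We have $\E\Psi_\xi=\E\xi=0$. The first equality in \eqref{cov} follows from the
moments above, because
\[
\bPi\bJ^{-1}+\bJ^{-1}\bPi+\bJ^{-1}(\bJ-\bPi\bJ-\bJ\bPi)\bJ^{-1}=\bJ^{-1}.
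\]
For the second, \eqref{wdot} and $\E\xi=0$ show that
$\E(\xi\bv)=\bT^\top(\bc_\xi^\top,0)^\top$. Put $\bs g_\xi=\bV^{-1}\E(\xi\bv)$. By
\eqref{V},
\[
\bT\bs g_\xi=\begin{pmatrix}\bJ^{-1}\bc_\xi\\0\end{pmatrix},
\qquad\text{and so}\qquad
\E(\xi_1\bv)^\top\bV^{-1}\E(\xi_2\bv)=\bc_{\xi_1}^\top\bJ^{-1}\bc_{\xi_2}.
\]
Let $\bs z^\top$ be the last row of $\bT$, and let $\bs e$ be the unit vector of the
$\eta$-coordinate. Then $\bs z^\top\bs g_\xi=0$ and
$\bM=(\bs e\bs z^\top+\bs z\bs e^\top)/\{\eta^*(1-\eta^*)\}$. The remaining term
$\bs g_{\xi_1}^\top\bM\bs g_{\xi_2}$ of \eqref{sigma} is therefore zero. \qed

\subsection{Proof of Theorem~\ref{T1}}

By Lemmas \ref{L1} and \ref{L2}, \eqref{dom} and the law of large numbers,
\[
\0=\PN\dot k(\hat\bth)=\PN\bU-\{\bJ+o_p(1)\}(\hat\bth-\bth^*).
\]
Lemma~\ref{L3} then gives
$\hat\bth-\bth^*=\bJ^{-1}\PN\bU+o_p(N^{-1/2})=O_p(N^{-1/2})$. By \eqref{opt},
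$\int\xi\,d\hat F=\PN\{R\xi w(Y;\hat\bth)\}$. Expanding $w$ and using \eqref{dom},
we find
\begin{equation}\label{exp}
\int\xi\,d\hat F=\PN(R\xi/\rho^*)+\PN\{R\xi\dot w(Y;\bth^*)\}^\top(\hat\bth-\bth^*)
+O_p(N^{-1})\,\PN\{|\xi|(1+\|\bX\|)^2\},
\end{equation}
where the $O_p$ bound does not depend on $\xi$. For fixed $\xi\in\mathcal H$, the
last average is $O_p(1)$ and $\PN\{R\xi\dot w(Y;\bth^*)\}\to\bc_\xi$. This proves
\eqref{lin} for that $\xi$.

For the process we use the bracketing central limit theorem
\citep[Theorem~19.5 and Lemma~18.15]{vdV}. It implies that a class of functions is
Donsker if, for every small $\delta>0$, it is covered by polynomially many (in
$1/\delta$) brackets of $L_2$-size $\delta$. That is, its empirical process
converges weakly to a tight centered Gaussian process with the same covariance.
The paths of the limit are continuous for the $L_2$ distance.

This applies to any class
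\[
\{G_0I(Y\le y)+\bs a(y)^\top\bs G:\ y>0\}
\]
in which $G_0$ and $\bs G$ are square-integrable functions of $(Y,D)$ and
$\bs a(\cdot)$ is bounded. To construct brackets of size $O(\delta)$, cut
$(0,\infty)$ into $O(\delta^{-2})$ intervals $\mathcal I$ with
$\E\{G_0^2I(Y\in\mathcal I)\}\le\delta^2$, and cover the range of $\bs a$ by a grid
of mesh $\delta$. Each coordinate of $R\xi_y\dot w(Y;\bth^*)$ has this form, and so
does $\Psi_{\xi_y}$.

It follows that $\PN\{R\xi_y\dot w(Y;\bth^*)\}\to\bc_{\xi_y}$ in probability,
uniformly in $y$. As $|\xi_y|\le1$, \eqref{exp} yields
\[
\sup_{y>0}|\hat F(y)-F(y)-\PN\Psi_{\xi_y}|=o_p(N^{-1/2}).
\]
It also follows that $N^{1/2}\PN\Psi_{\xi_y}$ has a tight centered Gaussian limit,
whose covariance is $\Sigma$ by Lemma~\ref{L3}. Finally, $y\mapsto\xi_y$ is
$L_2$-continuous because $F$ is continuous, and $\xi\mapsto\Psi_\xi$ is a bounded
linear map. The limit therefore has continuous paths. \qed

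\subsection{Proof of Corollary~\ref{C1}}

For (i), the map $G\mapsto G^{-1}(\tau)$ is Hadamard differentiable at $F$,
tangentially to functions $g$ continuous at $y_\tau$, with derivative
$-g(y_\tau)/f(y_\tau)$ \citep[Lemma~21.3]{vdV}. As in \citet{W}, the claim follows
from Theorem~\ref{T1} by the functional delta method \citep[Theorem~20.8]{vdV}.
Part (ii) follows from \eqref{lin} by the ordinary delta method.

For (iii), let $\hat\mu$ and $\hat\psi$ be the plug-in estimators. The maximum of
two independent draws from a distribution $G$ on $(0,\infty)$ has mean
$\int_0^\infty(1-G^2)\,dy$. Since the $Y_i$ are almost surely distinct,
\[
\psi=\int_0^\infty(1-F^2)\,dy,\qquad
\hat\psi=\int_0^\infty(1-\hat F^2)\,dy+\sum_{i=1}^n\hat p_i^2Y_i .
\]
Let $u(y)=2\int_0^yF(t)\,dt=2\{yF(y)+\int_y^\infty t\,dF(t)-\mu\}$, so that
$0\le u(y)\le2y$ and $\E u(Y)=2(\psi-\mu)$. Subtraction and Fubini's theorem give
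\[
\hat\psi-\psi=\int u\,d(\hat F-F)-\int_0^\infty(\hat F-F)^2\,dy
+\sum_{i=1}^n\hat p_i^2Y_i .
\]
The last sum is at most $\hat\mu\max_i\hat p_i=O_p(N^{-1})$, because $w$ is
bounded. Put $s_N=\sup_y|\hat F(y)-F(y)|=O_p(N^{-1/2})$. Since
$(\hat F-F)^+\le\min(s_N,1-F)$,
\[
\int_0^\infty(\hat F-F)^2\,dy\le s_N\int_0^\infty|\hat F-F|\,dy
\le s_N\Big\{\hat\mu-\mu+2\int_0^\infty\min(s_N,1-F)\,dy\Big\}.
\]
The expression in braces is $o_p(1)$ by (ii) and dominated convergence. Thus
$\hat\psi-\psi=\int u\,d(\hat F-F)+o_p(N^{-1/2})$. Applying \eqref{lin} to
$u-\E u(Y)$ and to $y-\mu$, and then the delta method to $\hat\psi/\hat\mu$,
completes the proof. \qed

\begin{thebibliography}{99}

\bibitem[Alho(1990)]{Alho}
Alho, J.M., 1990. Adjusting for nonresponse bias using logistic regression.
\emph{Biometrika} 77, 617--624.

\bibitem[Kiefer and Wolfowitz(1956)]{KW}
Kiefer, J., Wolfowitz, J., 1956. Consistency of the maximum likelihood estimator in
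the presence of infinitely many incidental parameters.
\emph{Ann. Math. Statist.} 27, 887--906.

\bibitem[Liu and Fan(2021)]{LF}
Liu, Y., Fan, Y., 2021. Biased-sample empirical likelihood weighting: an
alternative to inverse probability weighting. arXiv:2111.12955.

\bibitem[Miao et al.(2021)]{Miao}
Miao, W., Li, X., Sun, B., 2021. A stableness of resistance model for nonresponse
adjustment with callback data. arXiv:2112.02822.

\bibitem[Qin and Follmann(2014)]{QF}
Qin, J., Follmann, D.A., 2014. Semiparametric maximum likelihood inference by using
failed contact attempts to adjust for nonignorable nonresponse.
\emph{Biometrika} 101, 985--991.

\bibitem[Qin et al.(2002)]{QLS}
Qin, J., Leung, D., Shao, J., 2002. Estimation with survey data under nonignorable
nonresponse or informative sampling. \emph{J. Amer. Statist. Assoc.} 97, 193--200.

\bibitem[Tan(2009)]{Tan}
Tan, Z., 2009. A note on profile likelihood for exponential tilt mixture models.
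\emph{Biometrika} 96, 229--236.

\bibitem[van der Vaart(1998)]{vdV}
van der Vaart, A.W., 1998. \emph{Asymptotic Statistics}. Cambridge University Press.

\bibitem[Wald(1949)]{Wald}
Wald, A., 1949. Note on the consistency of the maximum likelihood estimate.
\emph{Ann. Math. Statist.} 20, 595--601.

\bibitem[Wang et al.(2026a)]{W}
Wang, X., Wang, C., Yu, T., Li, P., 2026a. Semiparametric inference for inequality
measures under nonignorable nonresponse using callback data. arXiv:2601.10501.

\bibitem[Wang et al.(2026b)]{W2}
Wang, X., Yu, T., Wang, C., Li, P., 2026b. A semiparametric two-sample homogeneity
test with nonignorable nonresponse using callback data. arXiv:2604.21735.

\end{thebibliography}
\end{document}
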